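\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}

\title{On the exact rate of ReLU approximation of analytic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By repeatedly folding the unit interval, a ReLU network with $N$ neurons and skip connections approximates $x^2$ with error $4^{-N}$. This construction depends on an algebraic identity, and the familiar bounds for general analytic functions decay only like $\exp(-c\sqrt N)$. We show that the rate does not depend on any such identity. For every analytic function on $[0,1]$ that is not affine, the best uniform error with $N$ neurons is $4^{-N+o(N)}$. The upper bound holds uniformly for bounded polynomials of degree up to $N^\alpha$, for any $\alpha<2$, and hence the rate extends to all Gevrey classes of order less than $2$. We prove that it fails at order $2$. The networks are constructed as algorithms. They rely on the fact that one neuron can take part in many multiplications at once, while it also folds the input.
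\end{abstract}

\section{Introduction}

Many expressivity results for deep ReLU networks start from the approximation of $x^2$ by sawtooth functions, which goes back to Telgarsky and Yarotsky~\cite{telgarsky,yarotsky}. Huybrechs~\cite{huybrechs} recast it as a recursive algorithm that folds $[0,1]$ onto ever shorter intervals. His Theorem~3.1 states that $L$ folds give an error of at most $4^{-L}$. He asks how special this example is, and obtains errors of the same order for exponentials, trigonometric functions and monomials. Each extension uses a known relation between a function and its reflections, and spends several additional neurons per fold. For monomials their number grows with the degree.

A general analytic function satisfies no such relation. The usual way to reach accuracy $4^{-n}$ is to evaluate a polynomial of degree $O(n)$, using $O(n)$ neurons for each multiplication. The error with $N$ neurons is then $\exp(-c\sqrt N)$.

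Our aim is to remove the gap between these two situations. We show that every analytic function can be approximated at a geometric rate in the number of neurons, and that the ratio is $1/4$, exactly as for $x^2$. It does not depend on the function or on the location of its complex singularities.

\subsection{Counting the neurons of a network}

A \emph{network with $N$ neurons} is a function $\Phi$ of the form
\begin{equation}\label{eq:network}
 y_i=\ReLU\bigl(\lambda_i(x,y_1,\dots,y_{i-1})\bigr)\quad(1\le i\le N),
 \qquad \Phi(x)=\lambda_{N+1}(x,y_1,\dots,y_N),
\end{equation}
where $\ReLU(z)=\max(0,z)$ and the $\lambda_i$ are affine functions with arbitrary real coefficients. Thus skip connections are allowed, and we count evaluations of ReLU. With $\|\cdot\|_\infty$ the maximum norm on $[0,1]$, we put
\[
 E_N(f)=\inf\{\|f-\Phi\|_\infty : \Phi \text{ is a network with $N$ neurons}\}.
\]

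The fold of $[0,2c]$ onto $[0,c]$ with pivot $c$ takes one neuron:
\begin{equation}\label{eq:fold}
 z'=z-2\ReLU(z-c).
\end{equation}
The same neuron corrects the square, since $z^2=(z')^2+4c\ReLU(z-c)$. In our notation, \cite[Theorem~3.1]{huybrechs} therefore gives
\begin{equation}\label{eq:square}
 E_N(x^2)\le 4^{-N}.
\end{equation}

For $\alpha\ge1$, the Gevrey class $G^\alpha$ consists of the functions $f\in C^\infty[0,1]$ for which there is an $A$ with $\|f^{(k)}\|_\infty\le A^{k+1}(k!)^\alpha$ for all $k\ge0$. The class $G^1$ consists of the functions that are analytic on $[0,1]$.

\subsection{Structure of the paper and results}

In \S\ref{s:branching} we describe programs with conditional branches and their translation into networks. In \S\ref{s:many} we show how such programs multiply many numbers by one integer. This is used in \S\ref{s:local} to replace a polynomial of high degree locally by one of fixed degree. The latter is evaluated in \S\ref{s:folding} by a single chain of folds. We assemble the network and prove the lower bounds in \S\ref{s:main}.

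The principal results are the following:
\begin{itemize}
\item for fixed $\alpha<2$, every polynomial $p$ of degree at most $N^\alpha$ satisfies $E_N(p)\le 4^{-N+o(N)}\|p\|_\infty$, uniformly in $p$ (Theorem~\ref{thm:poly});
\item every $f\in G^\alpha$ with $\alpha<2$ that is not affine, in particular every such analytic function, satisfies
\[
 \lim_{N\to\infty}E_N(f)^{1/N}=\tfrac14
\]
(Theorem~\ref{thm:main});
\item neither statement extends to the exponent $2$: the first fails for degree $O(N^2)$ and the second fails in $G^2$ (Theorem~\ref{thm:sharp}).
\end{itemize}

\subsection{Related work}

Bounds of the form $\exp(-c\sqrt N)$ for univariate analytic functions are due to E and Wang~\cite{ewang} and to Opschoor, Schwab and Zech~\cite{osz}. They also hold when $N$ counts nonzero weights, a measure that we do not try to improve. Recent work treats width and depth separately~\cite{lai}, or allows connections within a layer~\cite{li}. Geometric rates are known for special functions~\cite{huybrechs} and for self-similar ones, such as functions of Takagi type~\cite{daubechies}. We know of no published geometric rate in the number of neurons for all analytic functions, with any ratio. The lower bound of order $4^{-N}$ is the standard count of linear pieces~\cite{liang,safran,telgarsky,yarotsky}.

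Several of our tools are borrowed. Extraction of bits, and multiplication by means of them, are used in~\cite{bartlett,liang,safran}. Taking a median of three networks to remove small exceptional sets is a device from~\cite{lu}. In \S\ref{s:many} we adapt the multiplication schemes of Karatsuba and Toom~\cite{karatsuba,toom}. In \S\ref{s:local} we combine the square root splitting of Paterson and Stockmeyer~\cite{paterson} with re-expansions at increasingly precise points, as in the bit-burst method~\cite{chudnovsky}. Identity~\eqref{eq:lines} is in the spirit of Pan's trilinear aggregation~\cite{pan}, and Lemma~\ref{lem:squarefree} is a reduction to squarefree monomials familiar from toric geometry~\cite[\S5.2]{fulton}. The counting argument in \S\ref{ss:sharp} follows Goldberg and Jerrum~\cite{goldberg}.

\section{Conditional branching with a margin}\label{s:branching}

A \emph{program} is a fixed finite list of \emph{branches}
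\begin{verbatim}
    if a > 0 then b else 0
\end{verbatim}
in which $a$ and $b$ are affine functions of the inputs and of the results of earlier branches. The outputs are affine functions of the same kind. The \emph{cost} is the number of branches, so fixed linear maps are free. The \emph{margin} of an execution is the smallest value of $|a|$ that occurs in it. We call a program \emph{safe} if its margin is at least $1/4$ on all inputs for which it is specified.

A branch need not be continuous. We compile it to two neurons,
\begin{equation}\label{eq:compile}
 \ReLU(Ma+b)-\ReLU(Ma),
\end{equation}
with a large constant $M>0$. This expression agrees with the branch whenever $M|a|\ge|b|$. Its absolute value is at most $|b|$ in all cases.

We write $\langle z\rangle=\dist(z,\Z)$.

\begin{lemma}\label{lem:floor}
There is a program of cost $2m+2$ that maps $z\in(-2^m,2^m)\setminus\Z$ and $v\in\R$ to $\lfloor z\rfloor$ and $\lfloor z\rfloor v$, with margin at least $\langle z\rangle$.
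\end{lemma}
\begin{proof}
Start with $k=-2^m$. For $j=m,\dots,0$, let $b_j=1$ if $z-k-2^j>0$ and $b_j=0$ otherwise, and add $2^jb_j$ to $k$. At the end $k=\lfloor z\rfloor$. A second branch with the same condition gives $b_jv$, and $kv=-2^mv+\sum_j2^jb_jv$. Each condition compares $z$ with an integer.
\end{proof}

Suppose that $z$ is within $1/4$ of a signed integer $Y$ of $m$ bits. Applying the lemma to $z+\frac12$, we safely obtain $Y$ and $Yv$ at cost $O(m)$, together with the binary digits of $Y$ if $Y\ge0$. The product of a bit and a real number takes one safe branch. Any function of $k$ bits can be computed safely at cost $2^k$, with one branch for each possible input. We use these operations without further comment.

\section{Multiplying many numbers by one integer}\label{s:many}

\subsection{A single product}

Multiplying $D$ real numbers separately by an integer of $m$ bits costs $O(Dm)$. We reduce this product nearly to a sum. The integer is regarded as the value of a multivariate polynomial at a fixed point, and the real numbers as the coefficients of a form that is homogeneous about that point.

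\begin{lemma}\label{lem:many}
For every $\beta>0$ there is a safe program of cost $O_\beta(m+D^{1+\beta})$ that maps an integer $0\le Y<2^m$ and real numbers $v_1,\dots,v_D$ to $Yv_1,\dots,Yv_D$.
\end{lemma}
\begin{proof}
Fix $k\ge2$ with $(k+2)/(k-1)\le1+\beta$, and put
\[
 q=\lceil(kD)^{1/(k-1)}\rceil,\qquad s=\lceil m/q^k\rceil,\qquad B=2^s.
\]
Compute the $q^k$ digits of $Y$ in base $B$, at cost $O(m)$. Label each digit $d_j$ by the expansion $j\in\{0,\dots,q-1\}^k$ of its position in base $q$. In multi-index notation,
\[
 Y=P(\mathbf b),\qquad\text{where}\quad P(X)=\sum_jd_jX^j,\quad \mathbf b=(B,B^q,\dots,B^{q^{k-1}}).
\]
The total degree takes at most $kq$ values on $\{0,\dots,q-1\}^k$. Since $q^{k-1}/k\ge D$, this set contains distinct multi-indices $e_1,\dots,e_D$ of equal total degree. Let
\[
 V(X)=\sum_{l=1}^Dv_l\,(X-\mathbf b)^{e_l}.
\]
As $V$ is homogeneous in $X-\mathbf b$, the coefficient of $(X-\mathbf b)^{e_l}$ in $PV$ is $P(\mathbf b)v_l=Yv_l$.

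The polynomial $PV$ has degree less than $2q$ in each variable. Its coefficients are therefore fixed linear combinations of the products $P(\zeta)V(\zeta)$ with $\zeta\in\{0,\dots,2q-1\}^k$. Both factors are linear functions of available quantities. Moreover, $P(\zeta)$ is an integer between $0$ and $Bq^k(2q)^{kq}$, so it has $s+O_k(q^2)$ bits. All the products together cost $O_k(q^k(s+q^2))=O_k(m+q^{k+2})$.
\end{proof}

\subsection{Powers}

Repeating the program $K$ times multiplies by all powers up to $Y^K$, at a cost of order at least $mK$. A recursion lowers the exponent of $K$ in this term.

\begin{lemma}\label{lem:powers}
Let $K=2^\kappa$. There is a safe program of cost
\[
 O_\beta\bigl(mK^{3/5}+(K^{2\kappa+2}D)^{1+\beta}\bigr)
\]
that maps the inputs of Lemma~\ref{lem:many} to all $Y^av_l$ with $0\le a\le K$ and $1\le l\le D$.
\end{lemma}
\begin{proof}
For $K=1$ use Lemma~\ref{lem:many}. Otherwise split the binary expansion as $Y=Y_1+2^{\lceil m/2\rceil}Y_2$, at cost $O(m)$, and put $Y_3=Y_1+Y_2$. Every polynomial of total degree at most $K$ in $Y_1,Y_2$ is a linear combination of
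\begin{equation}\label{eq:three}
 Y_1^aY_2^bY_3^c,\qquad 0\le a,b,c\le K/2.
\end{equation}
Indeed, if $a+b\le K$ and $a>K/2$, expand $Y_1^aY_2^b=Y_1^{K/2}Y_2^b(Y_3-Y_2)^{a-K/2}$. The case $b>K/2$ is symmetric. Three successive recursive calls with degree $K/2$, for $Y_1$, $Y_2$ and $Y_3$, give all products of~\eqref{eq:three} with the $v_l$. Each call has at most $(K/2+1)^2D\le K^2D$ real inputs.

At depth $i$ there are $3^i$ calls, on integers of at most $2^{-i}m+3$ bits. The calls at depth $\kappa$ have at most $K^{2\kappa}D$ real inputs. The total cost is $O_\beta((3/2)^\kappa m+3^\kappa(K^{2\kappa}D)^{1+\beta})$, and $3/2<2^{3/5}$.
\end{proof}

\section{Reduction to a polynomial of fixed degree}\label{s:local}

Fix $1\le\alpha<2$ and a power of two $K\ge2$. In this section $n$ is large in terms of $\alpha$ and $K$, and $p$ is a polynomial with $\deg p\le n^\alpha$ and $\|p\|_\infty\le1$. All estimates are uniform in $p$. Given about $8n/K$ bits of $x$, we compute a polynomial of degree less than $K$ that can replace $p$ near $x$.

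\subsection{A polynomial as a product of matrices}

Let $r$ be the least integer with $4^r>n^\alpha$. Expand $p$ in the Chebyshev polynomials $T_k(2x-1)$, $k<4^r$. The coefficients have absolute value at most $2$. The identity
\[
 T_{2^i+j}=2T_{2^i}T_j-T_{2^i-j},\qquad 0<j<2^i,
\]
writes a polynomial of degree less than $2^{i+1}$ as $U+T_{2^i}V$, with $U$ and $V$ of degree less than $2^i$. This at most triples the total absolute sum of the Chebyshev coefficients. By repetition, $p(x)$ is a polynomial of degree at most one in each of
\[
 t_i=T_{2^i}(2x-1),\qquad 0\le i<2r,
\]
whose coefficients have absolute sum at most $2\cdot36^r$. Separating the first $r$ variables from the last $r$, we obtain
\[
 p(x)=\begin{bmatrix}1&t_0\end{bmatrix}\begin{bmatrix}I&t_1I\end{bmatrix}\cdots\begin{bmatrix}I&t_{r-1}I\end{bmatrix}
 \;\mathbf C\;
 \begin{bmatrix}I\\t_rI\end{bmatrix}\cdots\begin{bmatrix}1\\t_{2r-1}\end{bmatrix},
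\]
with identity matrices of suitable sizes and a constant $2^r\times2^r$ matrix $\mathbf C$. The map $\psi(x)=(2x-1)^2$ sends $[0,1]$ to itself, and its $i$-th iterate is $(t_i+1)/2$.

Absorb $\mathbf C$ into the next factor. Put $L_0=\lceil3\log_2\log_2n\rceil$ trivial factors in front, which will serve to lower the degree gradually. With $L=L_0+2r=O(\log n)$, the result is
\begin{equation}\label{eq:product}
 p(x)=A_0(x_0)A_1(x_1)\cdots A_{L-1}(x_{L-1}),\qquad x_0=x,\quad x_{i+1}=\phi_i(x_i).
\end{equation}
For $i<L_0$ we have $A_i=1$ and $\phi_i(x)=x$. For $i\ge L_0$ we have $\phi_i=\psi$. Each matrix has at most $2^r\le2n^{\alpha/2}$ rows and columns, and its entries are affine functions with coefficients of size $n^{O(1)}$.

\subsection{Truncation at short dyadic points}

For $0\le i\le L$ set
\[
 K_i=2^{\min(i,L_0)}K,\qquad m_i=\lceil8n/K_i\rceil,
\]
and write $m=m_0$. Let $\xi_0=\xi$ be a multiple of $2^{-m}$ in $[0,1]$. Obtain $\xi_{i+1}$ by rounding $\phi_i(\xi_i)$ down to a multiple of $2^{-m_{i+1}}$.

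We evaluate~\eqref{eq:product} from right to left, on vectors of polynomials. Start with $W_L=1$, and let $W_i$ be the Taylor polynomial at $\xi_i$, of degree less than $K_i$, of
\[
 U_i=A_i\cdot(W_{i+1}\circ\phi_i).
\]
The outcome $p_\xi=W_0$ is a scalar polynomial of degree less than $K$.

\begin{proposition}\label{prop:local}
If $x\in[0,1]$, $|x-\xi|\le2^{-m}$ and $|x-\hat x|\le3\cdot2^{-n}$, then
\begin{equation}\label{eq:tangent}
 \bigl|p(x)-p_\xi(\hat x)-p_\xi'(\hat x)(x-\hat x)\bigr|\le n^{O(\log n)}4^{-n}.
\end{equation}
There is a safe program of cost $O_\alpha(nK^{-2/5})$ that maps $\xi$ and a real number $v$ to the monomial coefficients of $vp_\xi$.
\end{proposition}
\begin{proof}
Let $|\cdot|$ denote the sum of the absolute values of the entries of a matrix. For a matrix of polynomials define
\[
 \|W\|_i=\sum_{k\ge0}\frac{|W^{(k)}(\xi_i)|}{k!}R_i^k,\qquad R_i=16^{i-L}.
\]
This norm is submultiplicative, and Taylor truncation at $\xi_i$ does not increase it. Since $m_i\ge n/(K\log_2^3n)$, we have $80^L\le2^{m_i/2}$ for all $i$ when $n$ is large. In particular
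\[
 \|\phi_i-\xi_{i+1}\|_i\le2^{-m_{i+1}}+4R_i+4R_i^2\le R_{i+1},
\]
and hence $\|W\circ\phi_i\|_i\le\|W\|_{i+1}$ for every $W$. Each of $\|A_i\|_i$ and $|A_i(x_i)|$ is at most $n^{O(1)}$. Thus one number $\Gamma=n^{O(\log n)}$ bounds all $\|U_i\|_i$, all $\|W_i\|_i$ and all $|A_0(x_0)\cdots A_{i-1}(x_{i-1})|$.

The maps $\phi_i$ have Lipschitz constant at most $4$ on $[0,1]$, and the $m_i$ are nonincreasing. By induction, $|x_i-\xi_i|\le5^i2^{-m_i}\le2^{-m_i/2}R_i$. It follows that
\[
 |W_i(x_i)-A_i(x_i)W_{i+1}(x_{i+1})|\le\|U_i\|_i\,2^{-m_iK_i/2}\le\Gamma\,2^{-4n}.
\]
Multiplying these differences by $A_0(x_0)\cdots A_{i-1}(x_{i-1})$ and summing over $i$ gives $|p_\xi(x)-p(x)|\le L\Gamma^22^{-4n}$. The bound $\|p_\xi\|_0\le\Gamma$ also gives $|p_\xi''|\le3\Gamma R_0^{-2}$ within distance $R_0/2$ of $\xi$. Both $x$ and $\hat x$ lie there, so Taylor's theorem yields~\eqref{eq:tangent}.

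The program first computes the points $\xi_i$, at cost $O(m_i)$ per step. It starts the recursion with $v$ in place of $W_L=1$, and stores all polynomials in the monomial basis. The map from $W_{i+1}$ to $U_i$ is fixed and linear. We have $\deg U_i<2K_i$, both for $i<L_0$ and for $i\ge L_0$. Truncation replaces $X^j$ by $\sum_{k<K_i}\binom jk\xi_i^{j-k}(X-\xi_i)^k$, whose coefficients are polynomials in $\xi_i$ of degree at most $j$. So $W_i$ is obtained from one call of Lemma~\ref{lem:powers}, with $Y=2^{m_i}\xi_i$, degree $2K_i$ and $D\le2^{r+1}K_i$.

Choose $\beta>0$ with $\alpha(1+\beta)<2$. Since $K_i=O_K(\log^3n)$, the second terms in the cost bound of that lemma add up to at most $n^{\alpha(1+\beta)/2+o(1)}=o(n)$. The first terms add up to a constant multiple of
\[
 \sum_{i<L}m_iK_i^{3/5}=O(nK^{-2/5})+O\bigl(rn(\log n)^{-6/5}\bigr)=O(nK^{-2/5})+o(n).\qedhere
\]
\end{proof}

\section{Multiplication by folding}\label{s:folding}

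It remains to evaluate the tangent line in~\eqref{eq:tangent}. Finding $\hat x$ with Lemma~\ref{lem:floor} and using Horner's rule would take $O_K(n)$ neurons. For the ratio $1/4$ we may spend only about $n$. The neurons that locate $x$ must therefore also do the multiplications.

\subsection{Folding with a variable unit}

Fix integers $H,Q\ge2$, let $n\ge2$, and put $s=\lceil n/(HQ)\rceil$ and $B=2^s$. Divide the indices $t=1,\dots,HQ$ into $H$ consecutive \emph{blocks} of length $Q$. Choose $\theta_t\in(0,2^{-n})$ such that $1,\theta_1,\dots,\theta_{HQ}$ are linearly independent over $\Q$. For $x\in[0,1]$ and \emph{units} $h_t\in[\frac34,\frac54]$, define the \emph{chain}
\begin{equation}\label{eq:chain}
 \rho_0=x,\qquad z_t=B\rho_{t-1}+\theta_t,\qquad \rho_t=\dist(z_t,h_t\Z).
\end{equation}
We have $0\le\rho_t\le1$ and $0\le z_t\le B+\frac14\le2Bh_t$. The folds~\eqref{eq:fold} with pivots $2^jh_t$, $j=s,s-1,\dots,-1$, preserve the distance to $h_t\Z$ and bring $z_t$ into $[0,h_t/2]$. Hence they compute $\rho_t$. The chain takes
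\begin{equation}\label{eq:chaincost}
 HQ(s+2)\le n+3HQ
\end{equation}
neurons. This remains true if $h_t$ is an affine function of earlier neurons.

There are signs $\sigma_t^*\in\{-1,1\}$ and integers $0\le a_t^*\le2B$ with
\begin{equation}\label{eq:true}
 z_t-\sigma_t^*\rho_t=a_t^*h_t.
\end{equation}
Thus the folds have multiplied a digit $a_t^*$ by the real number $h_t$. To read off the product we need the sign $\sigma_t^*$.

\subsection{Recovering the signs}

Computing each sign separately would cost as much as the chain itself. Instead we find all signs of a block together, by testing which choice makes the sum of the left sides of~\eqref{eq:true} nearly an integer. These tests have small margin for some $x$, so we provide three versions.

\begin{lemma}\label{lem:decoder}
For every $m\ge1$ there are $\eta,\varepsilon_0\in(0,\frac14]$ and three programs, called decoders, each of cost $O(m+Hs)+O_{H,Q}(1)$, with the following property. For every $x\in[0,1]$ at least two decoders are reliable. This means that, for all units with $|h_t-1|\le\varepsilon_0$, the decoder has margin at least $\eta$ and
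\begin{enumerate}
\item from $x$ alone, it returns a multiple $\xi\in[0,1]$ of $2^{-m}$ with $|x-\xi|\le2^{-m}$;
\item after reading $z_t,\rho_t,h_t$ up to the end of a block, it returns $d_th_t$ for all $t$ in that block, where the $d_t$ are integers with $|d_t|\le3B$;
\item the number $\hat x=\sum_{t=1}^{HQ}d_tB^{-t}$ satisfies $|x-\hat x|\le3\cdot2^{-n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A bar denotes the value of a quantity when all units equal $1$. The chain is continuous in $x$ and the units, so its values tend to the barred values, uniformly in $x$, as $\varepsilon_0\to0$.

\emph{Exceptional sets.} Consider $\R/\Q$ as a vector space over $\Q$. For $t\ge2$ we have $\theta_t=\bar z_t\pm B\bar z_{t-1}$ in this space. Hence the $HQ$ numbers $\bar z_t$ span a subspace of dimension at least $HQ-1$, and they satisfy at most one linear relation up to scaling. In particular, for each $x$ at most one nonempty set $J$ of indices has $2\sum_{t\in J}\bar z_t\in\Z$. The second smallest of the numbers $\langle2\sum_{t\in J}\bar z_t\rangle$, $J\ne\emptyset$, is therefore a positive continuous function of $x$. Let $2\gamma$ be its minimum. Call a nonempty set $J$ \emph{exceptional} if $\langle2\sum_{t\in J}z_t\rangle<\gamma$. For small $\varepsilon_0$ there is never more than one exceptional set.

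\emph{Three tolerances.} If $I$ is a block or a single index, and $\sigma\in\{-1,1\}^I$, put
\[
 g_{I,\sigma}=\sum_{t\in I}(z_t-\sigma_t\rho_t).
\]
Let $\mathcal G$ consist of these quantities and $2^mx$. Each $\langle\bar g\rangle$, $g\in\mathcal G$, is a continuous function of $x$ with finitely many linear pieces. Thus the set
\[
 Z_\tau=\{x\in[0,1]:\langle\bar g(x)\rangle=\tau\text{ for some }g\in\mathcal G\}
\]
is finite for all but finitely many $\tau$, and each $x$ lies in only finitely many $Z_\tau$. We can successively choose positive $\tau_1,\tau_2,\tau_3<\min(\gamma/4,2^{-n})$ whose sets $Z_\tau$ are finite and pairwise disjoint. The median of the three continuous functions $\min_{g}|\langle\bar g(x)\rangle-\tau_\nu|$ is then positive on $[0,1]$, and so at least $2\eta$ for some $\eta\in(0,\frac14]$.

Decoder $\nu$ uses $\tau=\tau_\nu$. We show that it is reliable when its function is at least $2\eta$ at $x$. In that case, for small $\varepsilon_0$,
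\begin{equation}\label{eq:margins}
 \langle g\pm\tau\rangle\ge|\langle g\rangle-\tau|\ge\eta\quad(g\in\mathcal G),
 \qquad\quad \sum_ta_t^*|h_t-1|<\tau.
\end{equation}
Lemma~\ref{lem:floor} gives $\xi=2^{-m}\lfloor2^mx+\tau\rfloor$, which proves the first claim.

\emph{Testing signs.} Say that $\sigma$ is \emph{accepted on $I$} if $\langle g_{I,\sigma}\rangle<\tau$. All accepted vectors can be found at cost $O(s)+O_Q(1)$. First compute $A=\lfloor g_{I,\sigma}+\tau\rfloor$ for one fixed $\sigma$. Then compare every $g_{I,\sigma}$ with the numbers $A+k\pm\tau$, for integers $|k|\le2Q+3$. By~\eqref{eq:margins} the margin is at least $\eta$.

By~\eqref{eq:true} and~\eqref{eq:margins}, the restriction of $\sigma^*$ is accepted. If an accepted $\sigma$ differs from it exactly on $J\ne\emptyset$, then
\[
 2\sum_{t\in J}z_t=g_{I,\sigma}-g_{I,\sigma^*}+2\sum_{t\in J}a_t^*h_t
\]
is within $4\tau<\gamma$ of an integer. So $J$ is exceptional, and at most two vectors are accepted.

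\emph{Decoding a block.} Find the vectors accepted on the block. Let $t_0$ be the first index at which they differ, or the first index of the block if there is only one. Select $z_{t_0},\rho_{t_0},h_{t_0}$ by multiplying with bits, and find the signs accepted on $\{t_0\}$. By a fixed rule, choose a vector $\sigma$ that is accepted on the block and whose entry $\sigma_{t_0}$ is accepted on $\{t_0\}$. Such a vector exists, since $\sigma^*$ qualifies.

If $\sigma\ne\sigma^*$ on the block, then they differ at $t_0$, and $\{t_0\}$ is exceptional. As there is only one exceptional set, they differ nowhere else. Thus for $t\ne t_0$ we obtain $a_th_t=z_t-\sigma_t\rho_t$ with $a_t=a_t^*$. For $t=t_0$ the number $z_t-\sigma_t\rho_t$ is within $\tau<\frac14$ of an integer $a_t$, and we compute $a_th_t$ safely at cost $O(s)$. In both cases
\[
 |z_t-\sigma_t\rho_t-a_t|<\tau,\qquad |a_t|\le3B.
\]
Return $d_th_t$ with $d_t=\sigma_1\cdots\sigma_{t-1}a_t$. All selections and sign changes cost $O_{H,Q}(1)$.

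Finally, $\rho_{t-1}=B^{-1}(a_t+\sigma_t\rho_t+e_t)$ with $|e_t|\le\tau+\theta_t\le2\cdot2^{-n}$. Repeated substitution gives $|x-\hat x|\le B^{-HQ}+2\cdot2^{-n}\le3\cdot2^{-n}$.
\end{proof}

We collect the digits of block $i$ in one integer:
\begin{equation}\label{eq:blocks}
 Y_i=\sum_{t=(i-1)Q+1}^{iQ}d_tB^{iQ-t},\qquad |Y_i|\le6B^Q,\qquad \hat x=\sum_{i=1}^HY_iB^{-iQ}.
\end{equation}

\subsection{Sharing the folds among many numbers}\label{ss:sharing}

The chain multiplies each digit by only one number. Nevertheless, one block can multiply $D$ given numbers $v_1,\dots,v_D\in[-R,R]$ by the whole of $Y_i$.

Take $Q=q^D$ with $q\ge2$. Relabel the index $t$ in block $i$ by the expansion $j\in\{0,\dots,q-1\}^D$ of $iQ-t$ in base $q$. Put
\begin{equation}\label{eq:units}
 w_j=\prod_{l=1}^DB^{j_lq^{l-1}},\qquad u_j=\sum_{l=1}^DB^{j_lq^{l-1}}v_l,\qquad h_j=1+\varepsilon u_j,
\end{equation}
so that $Y_i=\sum_jd_jw_j$. The constant $\varepsilon>0$ is chosen so small that $\varepsilon|u_j|\le\min(\varepsilon_0,1/(12qB))$ for all $v_1,\dots,v_D\in[-R,R]$.

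A \emph{line in direction $l$} is a set $\Lambda$ of $q$ labels that differ only in coordinate $l$. Let $w_\Lambda$ and $u_\Lambda$ be the product and the sum in~\eqref{eq:units} with the $l$-th term omitted. They are the same for all $j\in\Lambda$, and $w_jv_l=w_\Lambda(u_j-u_\Lambda)$. With $d_\Lambda=\sum_{j\in\Lambda}d_j$, we find
\begin{equation}\label{eq:lines}
 Y_iv_l=\sum_{\Lambda\text{ in direction }l}w_\Lambda\Bigl(\sum_{j\in\Lambda}d_ju_j-d_\Lambda u_\Lambda\Bigr).
\end{equation}

\begin{lemma}\label{lem:sharing}
With the units~\eqref{eq:units}, a safe program of cost $O((s+\log q)DQ/q)$ maps $v_1,\dots,v_D$ and the output of a reliable decoder for block $i$ to $Y_iv_1,\dots,Y_iv_D$.
\end{lemma}
\begin{proof}
For each of the $DQ/q$ lines form
\[
 \sum_{j\in\Lambda}d_jh_j=d_\Lambda+\varepsilon\sum_{j\in\Lambda}d_ju_j.
\]
The last term has absolute value at most $1/4$, and $|d_\Lambda|\le3qB$. Rounding gives $d_\Lambda$ and $d_\Lambda u_\Lambda$ at cost $O(s+\log q)$. Subtracting $d_\Lambda$ and dividing by the constant $\varepsilon$ gives $\sum_{j\in\Lambda}d_ju_j$. The right side of~\eqref{eq:lines} is a fixed linear combination of these quantities.
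\end{proof}

\subsection{From products of distinct blocks to powers}

Each block is folded only once, so the chain produces products of distinct $Y_i$. Powers of $\hat x$ also contain repeated factors. We remove these using the integers
\[
 \ell_k=\sum_{i=1}^Hi^kY_i,\qquad 0\le k<K.
\]
They have only about $n/H$ bits, and their number does not depend on $H$.

\begin{lemma}\label{lem:squarefree}
Every polynomial of degree less than $K$ in $Y_1,\dots,Y_H$ is a linear combination of terms $\mu\prod_{i\in S}Y_i$, where $S\subseteq\{1,\dots,H\}$ and $\mu$ is a monomial of degree less than $K$ in $\ell_0,\dots,\ell_{K-1}$.
\end{lemma}
\begin{proof}
Consider a monomial of degree less than $K$ that is divisible by $Y_j^2$. Let $S$ be the set of indices of its variables. There is a polynomial $\pi(z)=\sum_{k<K}\pi_kz^k$ with $\pi(j)=1$ that vanishes on $S\setminus\{j\}$. Then
\[
 Y_j=\sum_{k<K}\pi_k\ell_k-\sum_{i\notin S}\pi(i)Y_i.
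\]
Substitute this for one factor $Y_j$. In each resulting term, the degree in the $Y_i$ minus the number of distinct $Y_i$ has dropped by one. The joint degree in the $Y_i$ and $\ell_k$ is unchanged. Repeat until no $Y_i$ occurs twice.
\end{proof}

\section{Function approximation with one neuron per bit}\label{s:main}

\subsection{Polynomials of high degree}\label{ss:assembly}

Let $\alpha,K,n,m$ and $p$ be as in \S\ref{s:local}. Take integers $H,q\ge2$, and put $D=3(2K+1)2^H$ and $Q=q^D$. Our network contains one chain~\eqref{eq:chain}, shared by three copies of the following algorithm, one for each decoder. Each copy has its own $\xi$, $Y_i$ and $\hat x$.

\begin{enumerate}
\item Obtain $\xi$ from the decoder. Apply Proposition~\ref{prop:local} with $v=1$ and with $v=x$. If $p_\xi(X)=\sum_{k<K}c_kX^k$, this gives the list
\begin{equation}\label{eq:list}
 1,\quad c_0,\dots,c_{K-1},\quad xc_0,\dots,xc_{K-1}.
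\end{equation}
\item For $i=1,\dots,H$, append to the list the products of its current entries with $Y_i$. To do so, join the lists of the three copies, clip each entry to $[-R,R]$, and pad with zeros to obtain $v_1,\dots,v_D$. Run block $i$ of the chain with the units~\eqref{eq:units}. Each copy applies its decoder and Lemma~\ref{lem:sharing}, and keeps the products belonging to its own list.
\item Compute
\begin{equation}\label{eq:output}
 p_\xi(\hat x)+p_\xi'(\hat x)(x-\hat x)=\sum_{0\le k<K}(1-k)\,c_k\,\hat x^k+\sum_{1\le k<K}k\,(xc_k)\,\hat x^{k-1}.
\end{equation}
\end{enumerate}
The output of the network is the median of the three results.

After step~2, the list contains the product of every entry of~\eqref{eq:list} with every $\prod_{i\in S}Y_i$. In particular it contains the $Y_i$, so the $\ell_k$ are available. By~\eqref{eq:blocks} and Lemma~\ref{lem:squarefree}, the expression~\eqref{eq:output} has the form $\sum_\mu\mu F_\mu$, where each $F_\mu$ is a fixed linear combination of entries of the list. Step~3 thus consists of $O_K(1)$ safe multiplications by integers $\ell_k$.

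For $R$ we take $(6B^Q)^H$ times a bound on the entries of~\eqref{eq:list}, over all $x$ and the finitely many $\xi$. Clipping takes two neurons, since it is the map $v\mapsto\ReLU(v+R)-\ReLU(v-R)-R$. The median is the sum minus the maximum and the minimum, and takes four neurons.

\begin{theorem}\label{thm:poly}
Let $1\le\alpha<2$ and $0<\delta<1$. For all $N\ge N_0(\alpha,\delta)$, every polynomial $p$ of degree at most $N^\alpha$ satisfies
\[
 E_N(p)\le4^{-(1-\delta)N}\|p\|_\infty.
\]
\end{theorem}
\begin{proof}
By scaling we may assume $\|p\|_\infty=1$. First suppose that $\deg p\le n^\alpha$, and consider the construction above. Fix the decoders, then $R$, and then $\varepsilon$ as in \S\ref{ss:sharing}. Compile all branches using~\eqref{eq:compile}. A compiled branch has absolute value at most $|b|$. By induction along the computation, all arguments $b$ are therefore bounded on $[0,1]$ by a constant $C$ independent of $M$. Take $M=C/\eta$.

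Fix $x$. Because of the clipping, $|h_t-1|\le\varepsilon_0$ for all $t$, whatever the three copies compute. Consider a copy whose decoder is reliable at $x$. By induction over its branches, each has $|a|\ge\eta$ and is executed exactly. Indeed, this margin is guaranteed by Lemma~\ref{lem:decoder} for the decoder, and the other programs are safe. The list of this copy lies in $[-R,R]$ and is not changed by clipping. Wrong entries from another copy do no harm, since Lemma~\ref{lem:sharing} holds for arbitrary $v_l\in[-R,R]$. So the copy returns~\eqref{eq:output}, which is within $n^{O(\log n)}4^{-n}$ of $p(x)$ by Proposition~\ref{prop:local}. This holds for at least two copies, and hence for the median.

We count the branches of one copy, up to an additive $O_{K,H,q}(1)$. Step~1, including the computation of $\xi$, costs $O_\alpha(nK^{-2/5})$. Step~2 costs $O(Hs+HsDQ/q)=O(nD/q)$. Step~3 costs $O_K(n/H)$. Adding the chain~\eqref{eq:chaincost}, the clipping and the median, the number of neurons is at most
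\[
 n+O_\alpha(nK^{-2/5})+O_K(n/H)+O(nD/q)+O_{K,H,q}(1).
\]
Here $D$ depends only on $K$ and $H$. Choose $K$, then $H$, and then $q$ large. For large $n$ the total is at most $(1+\delta/2)n$.

To finish, apply this with some $\alpha'\in(\alpha,2)$ in place of $\alpha$, and with $n=\lfloor N/(1+\delta/2)\rfloor$. For large $N$ we have $N^\alpha\le n^{\alpha'}$ and $n^{O(\log n)}4^{-n}\le4^{-(1-\delta)N}$.
\end{proof}

\subsection{Analytic and Gevrey functions}

We use the following consequence of Jackson's theorem~\cite[Chapter~4, \S6]{cheney}. If $f\in C^k[0,1]$ and $d\ge2k\ge2$, there is a polynomial $p$ of degree at most $d$ with $\|f-p\|_\infty\le(2/d)^k\|f^{(k)}\|_\infty$.

\begin{theorem}\label{thm:main}
Let $f$ be analytic on $[0,1]$, or more generally let $f\in G^\alpha$ with $\alpha<2$. If $f$ is not affine, there is a $c>0$ such that
\[
 c\,4^{-N}\le E_N(f)\le4^{-N+o(N)}.
\]
\end{theorem}
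\begin{proof}
Take $\alpha'\in(\alpha,2)$, $k=N$ and $d=\lfloor N^{\alpha'}\rfloor$. For large $N$, Jackson's theorem gives a polynomial $p$ of degree at most $N^{\alpha'}$ with
\[
 \|f-p\|_\infty\le A\,(2AN^\alpha/d)^N\le4^{-N}.
\]
By Theorem~\ref{thm:poly}, for every $\delta>0$ we eventually have $E_N(f)\le4^{-N}+4^{-(1-\delta)N}(\|f\|_\infty+1)$.

For the lower bound, note that an interval on which $y_1,\dots,y_{i-1}$ in~\eqref{eq:network} are affine splits into at most two intervals on which $y_i$ is affine too. So $\Phi$ has at most $2^N$ linear pieces. Suppose that $|f''|\ge b>0$ on an interval of length $\ell$. Then $\Phi$ is affine on a subinterval of length $\ell2^{-N}$. The second difference of $f-\Phi$ at its endpoints and midpoint has absolute value at least $b\ell^24^{-N}/4$, and at most $4\|f-\Phi\|_\infty$.
\end{proof}

\subsection{The exponent two is a threshold}\label{ss:sharp}

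We use Warren's theorem~\cite{warren} in the form given in~\cite{goldberg}: if $S\ge W$, then $S$ real polynomials of degree at most $d$ in $W$ variables take at most $(8\mathrm edS/W)^W$ sign vectors in $\{-1,0,1\}^S$.

\begin{lemma}\label{lem:count}
Let $0<\delta<1$, let $N$ be large, and put $P=(\lceil2/\delta\rceil N)^2$. At any $P$ distinct points $x_i$ of $\R$, or of $\R^2$, one can prescribe values in $[0,1/(2P)]$ such that every network with $N$ neurons misses one of them by at least $2^{-\delta N}$.
\end{lemma}
\begin{proof}
Put $\omega=2^{-\delta N}$ and $L=\lfloor1/(4P\omega)\rfloor$. Consider the $L^P\ge2^{(4-o(1))N^3}$ assignments of values $2j\omega$, $0\le j<L$. If $\Phi$ matches an assignment with error less than $\omega$, then the signs of the numbers $\Phi(x_i)-(2j+1)\omega$ determine that assignment.

A network has at most $(N+3)^2$ parameters. Fix a point $x_i$, and specify for each neuron whether it returns its argument or zero. Then the $N$ arguments and the $L$ numbers $\Phi(x_i)-(2j+1)\omega$ become polynomials of degree at most $N+1$ in the parameters. In total this gives $P2^N(N+L)$ polynomials. Their signs determine, neuron by neuron, which specification is correct at each $x_i$, and hence determine the assignment. By Warren's theorem there are at most $2^{(2+o(1))N^3}$ sign vectors. So some assignment is not matched.
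\end{proof}

\begin{theorem}\label{thm:sharp}
Let $0<\lambda<1$.
\begin{enumerate}
\item For all large $N$ there is a polynomial $p$ of degree $O_\lambda(N^2)$ with $\|p\|_\infty\le1$ and $E_N(p)\ge\lambda^N$.
\item There is an $f\in G^2$ with $\limsup_{N\to\infty}E_N(f)^{1/N}\ge\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\delta\in(0,1)$ with $16^{-\delta}>\lambda$, and let $P$ be as in Lemma~\ref{lem:count}. By discrete orthogonality of the cosines, any values in $[0,1/(2P)]$ at the angles $\vartheta_i=(i-\frac12)\pi/P$, $1\le i\le P$, are interpolated by a sum $\sum_{j<P}b_j\cos j\vartheta$ with $|b_j|\le1/P$. Apply the lemma at the points $(1+\cos\vartheta_i)/2$. The polynomial $\sum_jb_jT_j(2x-1)$ proves the first claim.

Next apply it at the points $\vartheta_i/\pi$, and put $f_N(x)=2^{-\delta N}\sum_jb_j\cos j\pi x$. Then
\begin{equation}\label{eq:hard}
 E_N(f_N)\ge4^{-\delta N},\qquad \|f_N^{(k)}\|_\infty\le2^{-\delta N}(\pi P)^k\le A^k(k!)^2,
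\end{equation}
with $A$ depending only on $\delta$. The last inequality follows from $\mathrm e^{-y}y^{2k}\le(2k)!\le4^k(k!)^2$ with $y=\delta N\ln2$. So all $f_N$ lie in the unit ball of the Banach space $X\subset G^2$ with norm $\sup_k\|f^{(k)}\|_\infty/(A^k(k!)^2)$.

Suppose the second claim fails. Then $X$ is the union over $j\ge1$ of the closed sets $\{f:E_N(f)\le j\lambda^N\text{ for all }N\}$. By Baire's theorem one of them contains a ball. Since $E_{2N}(f-g)\le E_N(f)+E_N(g)$, there is a $C$ with $E_{2N}(f)\le C\lambda^N$ on the unit ball of $X$. But~\eqref{eq:hard} gives $E_{2N}(f_{2N})\ge16^{-\delta N}$, a contradiction for large $N$.
\end{proof}

\begin{remark}\label{rem:two}
The second claim also holds with $G^2$ replaced by the analytic functions on $[0,1]^2$. Use the tensor grid of $\sqrt P\times\sqrt P$ points and products of cosines in the same proof. The partial derivatives of $f_N$ of order $k$ are then at most $2\cdot2^{-\delta N}(\pi\sqrt P)^k\le2A^kk!$, and Baire's theorem applies to the corresponding space. Thus no ratio below one serves all analytic functions of two variables.
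\end{remark}

\section{Discussion and concluding remarks}

\subsection{What remains special about the square?}

As far as the ratio per neuron is concerned, $x^2$ is no easier than any other analytic function. The ratio $1/4$ is set by the number of linear pieces that $N$ neurons can create. Below the threshold of Theorem~\ref{thm:sharp}, giving these pieces the right slopes and heights takes only $o(N)$ further neurons. The identity behind~\eqref{eq:square} makes those further neurons unnecessary. We do not know how small the term $o(N)$ can be in general. Nor do we know whether every function in $G^2$, or every analytic function of two variables, has a geometric rate with a ratio depending on the function.

\subsection{What does the count of neurons leave out?}

Our networks use skip connections, very large weights and exact real arithmetic. The theorems concern expressivity and do not provide a practical numerical method. A network with error $\varepsilon$ has $(\frac12+o(1))\log_2(1/\varepsilon)$ neurons and therefore $O(\log^2(1/\varepsilon))$ weights, the same order as in~\cite{ewang,osz}. We have not proved a geometric rate in the number of nonzero weights, or in the number of neurons when skip connections are forbidden.

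\begin{thebibliography}{99}

\bibitem{bartlett} P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.}, 10:2159--2173, 1998.

\bibitem{cheney} E.~W. Cheney. \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.

\bibitem{chudnovsky} D.~V. Chudnovsky and G.~V. Chudnovsky. Computer algebra in the service of mathematical physics and number theory. In \emph{Computers in Mathematics}, pages 109--232. Dekker, 1990.

\bibitem{daubechies} I.~Daubechies, R.~DeVore, S.~Foucart, B.~Hanin, and G.~Petrova. Nonlinear approximation and (deep) ReLU networks. \emph{Constr. Approx.}, 55:127--172, 2022.

\bibitem{ewang} W.~E and Q.~Wang. Exponential convergence of the deep neural network approximation for analytic functions. \emph{Sci. China Math.}, 61:1733--1740, 2018.

\bibitem{fulton} W.~Fulton. \emph{Introduction to Toric Varieties}. Princeton University Press, 1993.

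\bibitem{goldberg} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.}, 18:131--148, 1995.

\bibitem{huybrechs} D.~Huybrechs. On the algorithmic construction of deep ReLU networks. arXiv:2506.19104, 2025.

\bibitem{karatsuba} A.~Karatsuba and Yu.~Ofman. Multiplication of multidigit numbers on automata. \emph{Soviet Phys. Dokl.}, 7:595--596, 1963.

\bibitem{lai} Y.~Lai, D.~Sun, and Y.~Wang. Approximation of analytic functions by ReLU neural networks with adjustable depth and width. arXiv:2607.10589, 2026.

\bibitem{li} Z.~Li, F.~Fan, and T.~Zeng. Efficient approximation to analytic and $L^p$ functions by height-augmented ReLU networks. arXiv:2603.11128, 2026.

\bibitem{liang} S.~Liang and R.~Srikant. Why deep neural networks for function approximation? In \emph{International Conference on Learning Representations}, 2017.

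\bibitem{lu} J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.}, 53:5465--5506, 2021.

\bibitem{osz} J.~A.~A. Opschoor, Ch.~Schwab, and J.~Zech. Exponential ReLU DNN expression of holomorphic maps in high dimension. \emph{Constr. Approx.}, 55:537--582, 2022.

\bibitem{pan} V.~Ya. Pan. New fast algorithms for matrix operations. \emph{SIAM J. Comput.}, 9:321--342, 1980.

\bibitem{paterson} M.~S. Paterson and L.~J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. \emph{SIAM J. Comput.}, 2:60--66, 1973.

\bibitem{safran} I.~Safran and O.~Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. In \emph{International Conference on Machine Learning}, 2017.

\bibitem{telgarsky} M.~Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101, 2015.

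\bibitem{toom} A.~L. Toom. The complexity of a scheme of functional elements realizing the multiplication of integers. \emph{Dokl. Akad. Nauk SSSR}, 150:496--498, 1963.

\bibitem{warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.

\bibitem{yarotsky} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Netw.}, 94:103--114, 2017.

\end{thebibliography}

\end{document}
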